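# REPLACING MEMORY BY WEIGHTS: METROPOLIS CHAINS VERSUS STABLE BLACK-BOX SAMPLERS FROM A COLD START

Claude

*Autonomous unpublished manuscript*

The equi-energy (EE) sampler of Kou, Zhou and Wong [10] stores the past of several chains and jumps back into it. Multicanonical sampling (MCS) stores no past states and reweights the target instead. Atchadé and Liu [4] found the two about equally efficient in a simulation, and asked for a theoretical comparison. We show that, in a black-box model, reweighting can always take the place of memory, burn-in included.

Consider any sampler that reaches new states only by calling one reversible kernel, or several lazy ones. Suppose that $n$ calls bring it within $\varepsilon$ of its target, and that this remains true under bounded perturbations of the kernels. We prove that a single reversible Metropolis chain, with the same proposals and the same initial distribution, mixes to accuracy $O(\varepsilon)$ in $n/\varepsilon^5$ steps. Its invariant distribution is within $O(\varepsilon)$ of the target. The state space is general and no ergodicity condition is imposed. On a finite space, we also find one set of weights that works for all the perturbed problems at once, at the cost of an unavoidable logarithmic factor. These are existence results. The weights depend on the state, not only on its energy, and we do not claim that they are cheap to compute.

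**1. Black-box samplers and an umbrella sampling algorithm.** Let $(\mathcal X,\mathcal B)$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. Let $\pi(dx)\propto e^{-h(x)}\lambda(dx)$ be the target, with $h$ real-valued. Let $k_0,\dots,k_K$ be positive functions, and let $Q_i$ be a transition kernel that is reversible with respect to $k_i\lambda$. In other words, the conductances

$$c_i(dx,dy)=k_i(x)\lambda(dx)Q_i(x,dy)$$

are symmetric measures. A symmetric proposal has $k_i=1$, and a Metropolis–Hastings kernel at temperature $T_i$ has $k_i=e^{-h/T_i}$. We fix an initial distribution $\mu\ll\lambda$ and put no bound on its density. For a signed measure we write $\|\sigma\|=\sup_{|f|\le1}|\sigma(f)|$. Our only condition on the kernels is the following.

(A) Either $K=0$, or $Q_i(x,\{x\})\ge1/2$ for all $i$ and $x$.

A *black-box sampler with $n$ calls* starts from $Y_0\sim\mu$. For $l=1,\dots,n$, it selects an index $I_l$ and a point $X_l\in\{Y_0,\dots,Y_{l-1}\}$, and receives a fresh draw $Y_l\sim Q_{I_l}(X_l,\cdot)$. It then outputs a point $Z\in\{Y_0,\dots,Y_n\}$. All selections are arbitrary measurable functions of the past and of an independent random seed. Storage and computation are free.

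The EE sampler, with $K+1$ chains of length $N$ started at $Y_0$, makes at most $(K+1)N$ calls, and its jumps cost nothing. Parallel tempering, sequential Monte Carlo, splitting and MCS with Wang–Landau updates also fit the definition when their moves are the $Q_i$. Methods that create states in some other way, for example from a fitted proposal, do not.

We want to exclude samplers that rely on knowing the exact volume of each region in advance. As in Kong et al. [9], we therefore treat the reference measure as uncertain. Keep $h$, $(k_i)$ and $\mu$ fixed. Let $\mathcal N$ be the set of problems $(\lambda',Q_0',\dots,Q_K')$ whose conductances are symmetric and satisfy

$$\tfrac12c_i\le c_i'\le\tfrac32c_i,\qquad 0\le i\le K.$$

Such a problem has $\frac12\lambda\le\lambda'\le\frac32\lambda$, and its target is $\pi'\propto e^{-h}\lambda'$.

DEFINITION 1.1. A black-box sampler is a *stable $\varepsilon$-sampler* if $\|\mathrm{Law}(Z)-\pi'\|\le\varepsilon$ whenever it is run on a problem in $\mathcal N$.

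The sampler may be designed with full knowledge of the central problem $(\lambda,Q_0,\dots,Q_K)$. The quantities on which convergence proofs usually rest change little on $\mathcal N$. Spectral gaps and probabilities of energy rings change by a factor of at most 3, and minorization constants of the kind used in [4] by a factor of at most 9.

We compare these samplers with a version of umbrella sampling [18]. Let $w=(w_0,\dots,w_K)$ be nonnegative functions, put $W=\sum_iw_ik_i$, and assume that $0<\lambda(W)<\infty$.

ALGORITHM 1.1 (*Umbrella chain*). Let $x$ be the current state. If $W(x)=0$, stay at $x$. Otherwise toss a fair coin.

*If Head.* Stay at $x$.

*If Tail.* Draw $i$ with probability $w_i(x)k_i(x)/W(x)$, and draw $y\sim Q_i(x,\cdot)$. Move to $y$ with probability $\min[1,w_i(y)/w_i(x)]$.

The resulting kernel $P_w$ is reversible with respect to $\nu_w\propto W\lambda$. It uses at most one call per step. Its spectral gap will mean that of its restriction to $\{W>0\}$. When $K=0$, it is the ordinary lazy Metropolis algorithm. When $k_i=1$ and $w_i$ is a constant multiple of $e^{-h/T_i}$ on each energy ring, it is the MCS of [4] with frozen weights and with the temperature drawn from its conditional distribution. We write $P_w'$ and $\nu_w'$ when the same weights are used on another problem in $\mathcal N$.

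**2. Comparison of black-box samplers and the umbrella chain.** Throughout, $C$ denotes a universal constant whose value may change from line to line, and $\varepsilon_0=10^{-6}$. We have not tried to optimize the constants or the powers of $\varepsilon$.

THEOREM 2.1. *Assume* (A), *and suppose that there is a stable $\varepsilon$-sampler with $n\ge1$ calls, where $0<\varepsilon\le\varepsilon_0$. Then there are positive weights $w$ such that*

$$\|\nu_w-\pi\|\le C\varepsilon\qquad\text{and}\qquad\|\mu P_w^t-\nu_w\|\le C\varepsilon\quad\text{for all }t\ge n/\varepsilon^5.\tag{2.1}$$

For $K=0$ and fixed accuracy, this says the following. Whatever a stable sampler gains from memory, tempering, interaction or nonreversibility, plain Metropolis gains too, up to a constant, once a fraction $O(\varepsilon)$ of the target mass has been moved. The bound involves neither the dimension nor the distance between $\mu$ and $\pi$.

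The weights in Theorem 2.1 are tuned to the central problem. The next result holds the umbrella chain to the same standard as its competitor.

THEOREM 2.2. *Under the assumptions of Theorem* 2.1, *suppose also that $\mathcal X$ is finite and that $\pi_{\min}=\min_x\pi(x)>0$. Then there are weights $w$ such that, for every problem in $\mathcal N$:*

(i) *$\|\nu_w'-\pi'\|\le C\varepsilon$;*

(ii) *the spectral gap of $P_w'$ is at least $\varepsilon^3/(Cn)$;*

(iii) *$\|\mu(P_w')^t-\nu_w'\|\le C\varepsilon$ for all $t\ge Cn\varepsilon^{-3}\log\bigl(n/(\varepsilon\pi_{\min})\bigr)$.*

This umbrella chain is itself a stable $C\varepsilon$-sampler. So on every finite problem satisfying (A), some umbrella chain is optimal among stable samplers, up to the stated losses in time and accuracy. The logarithm cannot be removed.

PROPOSITION 2.1. *Fix $\varepsilon>0$. For all large $d$ there is a finite problem with $K=0$ and $\log(1/\pi_{\min})=O(d)$ that has both of the following properties. It admits a stable $\varepsilon$-sampler with $O(d)$ calls. For every $w$, some problem in $\mathcal N$ satisfies $\|\mu(P_w')^t-\pi'\|\ge1$ for all $t\le d^2/1500$.*

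Stability cannot be dropped from Theorem 2.1 either. Take $\mathcal X=\{0,1\}$, $K=0$, $\mu=\delta_0$, $Q_0(0,1)=1$ and $Q_0(1,0)=\eta$, and choose $h$ so that $\pi$ is uniform. One call and a coin toss give an exact sample. However, by reversibility, every umbrella chain with $\nu_w(0)\ge1/4$ has $P_w(0,1)\le3\eta$.

Earlier comparisons mostly concern particular algorithms. Madras and Piccioni [12] relate simulated tempering to a Metropolis chain for the mixture of the tempered distributions. Zheng [20] bounds the spectral gap of simulated tempering from below by a multiple of that of parallel tempering. These two results are the closest in spirit to ours. For the EE sampler, Atchadé [3] shows that reusing the past can inflate the asymptotic variance, and Ebbers and Löwe [6] prove slow mixing on a Potts model. Bounds that cover whole classes of methods, such as [8] for estimators based on Gibbs samplers and [19] for splitting, concern asymptotic variance and so do not address burn-in.

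Apers, Sarlette and Ticozzi [2] simulate general local processes by lifted Markov chains, which carry extra memory and need not be reversible. Our chain is reversible and lives on $\mathcal X$. This does not conflict with the quadratic gain from lifting [5], which uses a flow designed for an exactly known chain. For simple random walk on a path of length $d$ with uniform target, Lemma 3.2 below, applied to a linear function, shows that a stable sampler needs order $d^2$ calls at fixed small $\varepsilon$.

**3. Mixing of the umbrella chain.** We first extract two inequalities from the sampler. We then use them to construct the weights.

Run the sampler on the central problem and define

$$m_i(A)=\frac1n\sum_{l=1}^n\Pr[I_l=i,\ X_l\in A],\qquad\rho_i=\frac{1-\varepsilon}{K+1}\,\pi+\varepsilon m_i,\qquad\rho=\sum_i\rho_i.$$

Then $\rho$ is a probability measure and $\|\rho-\pi\|\le2\varepsilon$. If $\lambda(A)=0$, reversibility gives $Q_i(x,A)=0$ for $\lambda$-almost all $x$. By induction, the law of each $Y_l$ is absolutely continuous with respect to $\lambda$. Hence $\rho_i=r_ik_i\lambda$, where we may take $0<r_i<\infty$ everywhere. Note that $r_i(x)c_i(dx,dy)=\rho_i(dx)Q_i(x,dy)$.

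Write $\nabla f(x,y)=f(y)-f(x)$ and put

$$\mathcal D(f)=\sum_i\int(\nabla f)_+\,r_i(x)\,dc_i,\qquad\mathcal E(f)=\frac12\sum_i\int(\nabla f)^2\min[r_i(x),r_i(y)]\,dc_i.$$

LEMMA 3.1. *For every bounded measurable $\psi$,*

$$\rho(\psi)-\mu(\psi)\le\frac n\varepsilon\,\mathcal D(\psi)+\varepsilon\|\psi\|_\infty.\tag{3.1}$$

PROOF. Each $Y_j$ descends from $Y_0$ through distinct calls. Therefore

$$\max_j\psi(Y_j)-\psi(Y_0)\le\sum_{l=1}^n\bigl(\psi(Y_l)-\psi(X_l)\bigr)_+.$$

Since $m_i\le\rho_i/\varepsilon$, the right-hand side has mean at most $(n/\varepsilon)\mathcal D(\psi)$. This bounds $\mathbb E\psi(Z)-\mu(\psi)$ and each $\mathbb E\psi(X_l)-\mu(\psi)$. Average these bounds with weights $1-\varepsilon$ and $\varepsilon/n$, and use $|\mathbb E\psi(Z)-\pi(\psi)|\le\varepsilon\|\psi\|_\infty$. □

The second inequality is a weak Poincaré inequality in the sense of [16]. Its proof is a change of measure of the type used for information bounds [8]. It is the only place where stability and (A) are needed. From now on, $\delta=41\varepsilon$.

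LEMMA 3.2. *If $|g|\le1$ and $\mathcal E(g)\le\varepsilon^3/n$, then $\rho(|g-\rho(g)|)\le\delta$.*

PROOF. Define

$$s_i(x,y)=\frac{r_i(x)g(x)+r_i(y)g(y)}{r_i(x)+r_i(y)},\qquad d_i(x,y)=s_i(x,y)-g(x).$$

Let $e_i(x)$ and $b_i(x)$ be the first and second moments of $d_i(x,\cdot)$ under $Q_i(x,\cdot)$. By the symmetry of $c_i$,

$$\sum_i\rho_i(b_i)=\frac12\sum_i\int\frac{r_i(x)r_i(y)}{r_i(x)+r_i(y)}(\nabla g)^2\,dc_i\le\mathcal E(g).\tag{3.2}$$

If $K=0$, put $G=g+e_0$. Then $|G|\le1$ and $\rho(|G-g|)\le\mathcal E(g)^{1/2}\le\varepsilon$.

If $K\ge1$, put $G=g$ and $q_i(x)=Q_i(x,\{x\})$. Redefine $s_i$ on the diagonal by $s_i(x,x)=g(x)-e_i(x)/q_i(x)$. Since $d_i$ vanishes on the diagonal, we have $|e_i|\le2(1-q_i)$ and $e_i^2\le(1-q_i)b_i$. Also $q_i\ge1/2$ by (A).

In both cases $s_i$ is symmetric and $|s_i|\le3$. Under $Q_i(x,\cdot)$, the function $s_i(x,\cdot)$ has mean $G(x)$ and variance at most $2b_i(x)$. Hence

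$$\lambda'=(1+G/6)\lambda,\qquad Q_i'(x,dy)=\frac{6+s_i(x,y)}{6+G(x)}\,Q_i(x,dy)$$

is a problem in $\mathcal N$, with conductances $(1+s_i/6)c_i$.

Expand $\log(6+s)$ to second order about $s=G(x)$, using $6+s\ge3$. This bounds the Kullback–Leibler divergence:

$$\mathrm{KL}\bigl(Q_i(x,\cdot)\,\big|\,Q_i'(x,\cdot)\bigr)\le b_i(x)/9.$$

By the chain rule and (3.2), the divergence between the laws of the whole run on the two problems is at most $(n/9)\sum_im_i(b_i)\le\varepsilon^2/9$. By Pinsker's inequality, the two laws of $Z$ are within $\varepsilon/2$ of each other. Stability now gives

$$\frac{\pi(|G-\pi(G)|)}{6+\pi(G)}=\|\pi'-\pi\|\le\frac52\,\varepsilon.$$

Consequently $\rho(|g-\pi(G)|)\le\frac{35}2\varepsilon+2\varepsilon+\varepsilon$. Replacing $\pi(G)$ by $\rho(g)$ at most doubles this bound. □

The obvious weights are $w_i=r_i$, which put mass where the sampler spends its time. They can fail from a cold start. The sampler may leave its starting point by a move that is almost impossible to reverse, and a $\rho$-reversible chain must then almost always refuse that move.

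We correct this with a tilt. For bounded $\psi$, let $P_\psi$ be the umbrella kernel with weights $w_i=r_ie^\psi$. Its invariant distribution is proportional to $e^\psi\rho$, and its rule for drawing $i$ does not depend on $\psi$. Define

$$j_i(x,y,z)=(1-e^{-z})_+\min[r_i(x),r_i(y)e^z],\qquad dJ_\psi=\sum_ij_i(x,y,\nabla\psi)\,dc_i.$$

As a function of $z$, $j_i$ is continuous and nondecreasing. It vanishes for $z\le0$ and tends to $r_i(x)$ as $z\to\infty$.

Suppose that $x\sim\rho$. An accepted move from $x$ to $y$ by $Q_i$ has $c_i$-density $\frac12\min[r_i(x),r_i(y)e^{\nabla\psi}]$. The density of the reverse move is $e^{-\nabla\psi}$ times this. Pairing the two moves, we get

$$2\rho(P_\psi f-f)=\int\nabla f\,dJ_\psi.\tag{3.3}$$

For $S>0$, define the signed measure

$$\sigma_\psi=\mu-\rho+2S\,\rho(P_\psi-I).$$

The kernel $R_\psi=[I+2S(I-P_\psi)]^{-1}$ describes the chain at an independent geometric time on $\{0,1,\dots\}$ with mean $2S$. Since $\sigma_\psi R_\psi=\mu R_\psi-\rho$,

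$$\|\mu R_\psi-\rho\|\le\|\sigma_\psi\|.\tag{3.4}$$

The next lemma replaces the mass transport performed by the sampler with one driven by a potential. This idea is familiar from optimal transport; see, for example, [11]. Here the cost is chosen so that the resulting flux is exactly that of the Metropolis rule.

LEMMA 3.3. *If $S\ge n/\varepsilon$, there is a bounded measurable $\psi$ with $\|\sigma_\psi\|\le3\varepsilon$.*

PROOF. On the Banach space of bounded measurable functions, let

$$\Phi(\psi)=S\sum_i\int\!\!\int_0^{\nabla\psi}j_i(x,y,z)\,dz\,dc_i-\rho(\psi)+\mu(\psi).$$

This functional is Lipschitz. By dominated convergence and (3.3), its derivative in the direction $f$ is $\sigma_\psi(f)$.

Put $\gamma(z)=\sum_i\int[r_i(x)-j_i(x,y,z)]\,dc_i$. Then $0\le\gamma\le1$, and $\gamma(z)\to0$ as $z\to\infty$. By Lemma 3.1,

$$\Phi(\psi)\ge S\mathcal D(\psi)-S\int_0^{2\|\psi\|_\infty}\!\gamma(z)\,dz-\rho(\psi)+\mu(\psi)\ge-\varepsilon\|\psi\|_\infty-S\int_0^{2\|\psi\|_\infty}\!\gamma(z)\,dz.$$

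Thus $\Psi=\Phi+2\varepsilon\|\cdot\|_\infty$ is bounded below.

Ekeland's principle [7] states that a lower semicontinuous function $\Psi$ that is bounded below on a complete metric space has a point $\psi$ with $\Psi(\psi')\ge\Psi(\psi)-\varepsilon\,\mathrm{dist}(\psi,\psi')$ for all $\psi'$. At such a point, $\Phi(\psi+uf)-\Phi(\psi)\ge-3\varepsilon u$ whenever $u>0$ and $|f|\le1$. Divide by $u$ and let $u\to0$, for both $f$ and $-f$. □

We also need to pass from a geometric time to a fixed time. The argument adapts one of Aldous [1]; see also [15]. It uses only the given initial distribution.

LEMMA 3.4. *Let $P$ be a lazy kernel that is reversible with respect to a probability measure $\nu$. Let $N$ be geometric on $\{0,1,\dots\}$ with mean $M\ge1$, and put $p_s=\Pr[N=s]$. If $\|\sum_sp_s\mu P^s-\nu\|\le\eta$, then $\|\mu P^t-\nu\|\le\eta+12M/t$ for all $t\ge1$.*

PROOF. Let $u=\lfloor t/2\rfloor$ and $\xi=\sum_{s\le u}p_s\mu P^s$. The measure $\xi\wedge\nu$ has mass $1-b$, where

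$$b\le\eta/2+\Pr[N>u]\le\eta/2+2M/t.$$

Multiply each term of $\xi$ by the density of $\xi\wedge\nu$ with respect to $\xi$. This gives measures $f_s\nu\le p_s\mu P^s$ whose sum is $\xi\wedge\nu$. The functions $F_j=\sum_{s=j}^uf_s$ satisfy $0\le F_j\le1$ and $\nu(F_j)\le\Pr[N\ge j]$.

By reversibility,

$$\Bigl(\sum_{s\le u}P^{t-s}f_s\Bigr)\nu\le\mu P^t\qquad\text{and}\qquad(P^tF_0)\,\nu\le\nu.$$

Both measures on the left have mass $1-b$. The difference of their densities is $\sum_{j=1}^uP^{t-j}(I-P)F_j$. The spectrum of $P$ lies in $[0,1]$, so $P^k(I-P)$ has norm at most $1/(k+1)$ on $L^2(\nu)$. The $L^2(\nu)$ norm of the difference is therefore at most

$$\frac2t\sum_{j\ge1}\Bigl(\frac M{1+M}\Bigr)^{j/2}\le\frac{4(1+M)}t\le\frac{8M}t.$$

Hence $\|\mu P^t-\nu\|\le2b+8M/t$. □

PROOF OF THEOREM 2.1. Take $S=6n/\varepsilon^4$ and let $\psi$ be given by Lemma 3.3. Adding a constant to $\psi$ does not change the chain, so we may assume that 0 is a $\rho$-median of $\psi$. By (3.4), the law of the chain at a geometric time is close to $\rho$. Its invariant distribution could still be far from $\rho$. We show that $\psi$ is nearly constant on most of $\rho$, and then truncate it.

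Let $g=\max[-1,\min(1,\psi/\varepsilon)]$. Where $\nabla g>0$, we have $\nabla\psi\ge\varepsilon\nabla g$ and $\varepsilon\nabla g\le1$, so

$$j_i(x,y,\nabla\psi)\ge\tfrac12\varepsilon\,\nabla g\,\min[r_i(x),r_i(y)].$$

Also $\nabla g\ge0$ almost everywhere with respect to $J_\psi$. It follows that

$$\mathcal E(g)\le\frac2\varepsilon\int\nabla g\,dJ_\psi=\frac2{\varepsilon S}\bigl[\sigma_\psi(g)+\rho(g)-\mu(g)\bigr]\le\frac6{\varepsilon S}=\frac{\varepsilon^3}n.$$

Since 0 is a median of $g$, Lemma 3.2 yields

$$\rho(|\psi|\ge\varepsilon)\le\rho(|g|)\le\delta.\tag{3.5}$$

Now put $\varphi=\min(\psi,\varepsilon)$ and $A=\{\psi\ge\varepsilon\}$. The measures $J_\varphi$ and $J_\psi$ agree on $A^c\times A^c$, and both vanish on $A\times A^c$. Moreover, $J_\varphi\le J_\psi$ on $A^c\times A$, and $J_\varphi$ vanishes on $A\times A$.

Let $a=SJ_\psi(A^c\times A)$ and $\bar a=SJ_\varphi(A^c\times A)$. Since $\sigma_\psi(A)=\mu(A)-\rho(A)+a$, we have $a+\mu(A)\le\delta+3\varepsilon$. For $|f|\le1$, (3.3) gives

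$$|\sigma_\varphi(f\mathbf 1_{A^c})|\le3\varepsilon+(a-\bar a),\qquad|\sigma_\varphi(f\mathbf 1_A)|\le\mu(A)+\rho(A)+\bar a.$$

Adding these bounds and using (3.4), we obtain

$$\|\mu R_\varphi-\rho\|\le\|\sigma_\varphi\|\le6\varepsilon+2\delta.\tag{3.6}$$

We choose $w_i=r_ie^\varphi$. Then $\nu_w\propto\chi\rho$, where $\chi=e^{\varphi-\varepsilon}\le1$. By (3.5), $\rho(1-\chi)\le2\varepsilon+\delta$. Hence

$$\|\nu_w-\rho\|\le2\rho(1-\chi)\le4\varepsilon+2\delta.$$

This proves the first part of (2.1). Together with (3.6), it also gives $\|\mu R_\varphi-\nu_w\|\le10\varepsilon+4\delta$. Lemma 3.4 with $M=2S=12n/\varepsilon^4$ proves the second part. □

**4. Weights for the whole neighborhood.** From here on $\mathcal X$ is finite. Mixing from a given initial distribution need not survive a bounded change of conductances, but a spectral gap does. We therefore turn Lemma 3.2 into a true Poincaré inequality by removing a little mass.

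This is a spectral analogue of expander trimming [17]. An argument through Cheeger's inequality would square the time scale. We avoid that loss by using a soft cutoff and the level-set method of Maz'ya [13]; see also [14] for the Markov chain facts used below.

Write $\Gamma(x,y)=\sum_ic_i(x,y)\min[r_i(x),r_i(y)]$. Then $\mathcal E(g)=\frac12\sum_{x,y}\Gamma(x,y)(\nabla g)^2$ and $\mathcal E(\mathbf 1_A)\le\rho(A)$. In this section $S=n/\varepsilon^3$.

LEMMA 4.1. *There is a function $\chi:\mathcal X\to\{0\}\cup[1/(42S),1]$ with $\rho(1-\chi)\le42\delta$ such that, for all $g$,*

$$\min_{a\in\mathbb R}\rho\bigl(\chi(g-a)^2\bigr)\le12S\,\mathcal E_\chi(g),\qquad\mathcal E_\chi(g):=\frac12\sum_{x,y}\Gamma(x,y)\chi(x)\chi(y)(\nabla g)^2.$$

PROOF. Let $\theta=1/42$ and $\kappa=\theta/S$. Since $\varepsilon\le\varepsilon_0$, we have $\delta\le\theta^2/2$ and $\kappa\le\theta/2$. Call $\zeta$ admissible if it takes values in $[0,1-\kappa]\cup\{1\}$ and $\rho(\zeta)\le\theta$. Let $\zeta$ minimize

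$$\Lambda(\zeta)=S\mathcal E(\zeta)+2\theta\rho(\zeta)-\rho(\zeta^2)$$

over this compact set, and put $\chi=1-\zeta$.

Since $\Lambda(\zeta)\le\Lambda(0)=0$, we have $S\mathcal E(\zeta)\le1$. Lemma 3.2 then gives $\mathrm{Var}_\rho(\zeta)\le\delta$. Thus $2\theta\rho(\zeta)\le\rho(\zeta^2)\le\theta\rho(\zeta)+\delta$, and

$$\rho(\zeta)\le\delta/\theta\le\theta/2.\tag{4.1}$$

We use the minimality of $\zeta$ in two ways. First, let $\mathcal L\zeta(x)=\rho(x)^{-1}\sum_y\Gamma(x,y)(\zeta(x)-\zeta(y))$. If $\zeta(x)<1$, then by (4.1) the function $\zeta+u\mathbf 1_{\{x\}}$ is admissible for some $u\in(0,\kappa]$. Expanding $\Lambda$ gives $0\le2S\mathcal L\zeta(x)+uS+2\theta-2\zeta(x)$. Hence $S\mathcal L\zeta\ge\zeta-\frac32\theta$ on $\{\chi>0\}$.

Summing the identity

$$\bigl(\nabla(\chi g)\bigr)^2=\chi(x)\chi(y)(\nabla g)^2+\nabla\chi\,\nabla(\chi g^2)$$

shows that $\mathcal E_\chi(g)=\mathcal E(\chi g)+\rho(\chi g^2\mathcal L\zeta)$. Therefore

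$$S\mathcal E_\chi(g)\ge S\mathcal E(\chi g)+\rho\bigl(\chi g^2[1-\chi-\tfrac32\theta]\bigr).\tag{4.2}$$

Second, we claim that if $0\le f\le1$ and $\rho(f=0)\ge1/2$, then

$$\rho(\chi\mathbf 1_{\{f=1\}})\le S\mathcal E(f)+3\theta\rho(f).\tag{4.3}$$

If $\rho(f)>\theta/2$, then $\rho(|f-\rho(f)|)>\theta/4>\delta$. Lemma 3.2 then forces $S\mathcal E(f)>1$, and (4.3) holds.

Otherwise, put $\tilde f=(1-\kappa)f+\kappa\mathbf 1_{\{f=1\}}$ and $\tilde\zeta=\max(\zeta,\tilde f)$. By (4.1), $\tilde\zeta$ is admissible. Convexity gives $S\mathcal E(\tilde f)\le S\mathcal E(f)+\theta\rho(f)$. We also have

$$\mathcal E(\tilde\zeta)\le\mathcal E(\zeta)+\mathcal E(\tilde f),\qquad\rho(\tilde\zeta)\le\rho(\zeta)+\rho(f),\qquad\tilde\zeta^2-\zeta^2\ge\chi\mathbf 1_{\{f=1\}}.$$

So (4.3) follows from $\Lambda(\tilde\zeta)\ge\Lambda(\zeta)$.

Now let $F\ge0$ satisfy $\rho(F=0)\ge1/2$. Apply (4.3) to $f_u=\min[1,(F/u-1)_+]$ and integrate against $2u\,du$ over $u>0$. Since $f_u=\int_0^Fu^{-1}\mathbf 1_{\{u<z<2u\}}\,dz$, Minkowski's inequality gives $\int_0^\infty(\nabla f_u)^2\,2u\,du\le(2\log2)(\nabla F)^2$. We find that

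$$\tfrac14\rho(\chi F^2)\le\tfrac32S\mathcal E(F)+3\theta\rho(F^2).$$

Take $F=\chi g$, where $g\ge0$ and $\rho(g=0)\ge1/2$, and combine this with (4.2):

$$S\mathcal E_\chi(g)\ge\rho\bigl(\chi g^2[\tfrac16\chi^2+1-\chi-\tfrac72\theta]\bigr)\ge\tfrac1{12}\rho(\chi g^2).$$

For general $g$, let $a$ be a $\rho$-median of $g$. Apply the last inequality to $(g-a)_+$ and $(g-a)_-$, and add. □

PROOF OF THEOREM 2.2. Let $\chi$ be given by Lemma 4.1, and put $A=\{\chi>0\}$. The initial point may lie outside $A$, so we add weights that lead the chain into $A$.

Put $\bar Q(x,y)=\sum_i\rho_i(x)Q_i(x,y)/\rho(x)$ and $V=n/\varepsilon^2$. Consider the functions $v:\mathcal X\to[0,V]$ that vanish on $A$ and satisfy

$$\sum_y\bar Q(x,y)\bigl(v(x)-v(y)\bigr)_+\le1\qquad\text{for all }x.\tag{4.4}$$

This family is compact and closed under maxima, so it has a largest element $v$. Let $B=\{x\notin A:v(x)<V\}$. Equality holds in (4.4) at each $x\in B$, because otherwise $v(x)$ could be increased. In particular $v\ge1$ on $B$.

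By (4.4), $\mathcal D(-v)\le1$. Lemma 3.1 then gives $\mu(v)\le V\rho(A^c)+2\varepsilon V$. Hence

$$\mu\bigl((A\cup B)^c\bigr)\le42\delta+2\varepsilon.\tag{4.5}$$

For $\beta>0$, set $w_i=r_i\chi$ on $A$, $w_i=r_ie^{-\beta v}$ on $B$, and $w_i=0$ elsewhere. Fix a problem in $\mathcal N$. As $\beta\to\infty$, $P_w'$ and $\nu_w'$ converge to limits $P_\infty$ and $\nu_\infty$, which we study first.

The set $A$ is closed under $P_\infty$. We have $\nu_\infty\propto\ell\chi\rho$, where $\ell=\lambda'/\lambda\in[\frac12,\frac32]$. Since $\pi'\propto\ell\pi$ and $\|\chi\rho-\pi\|\le42\delta+2\varepsilon$, it follows that $\|\nu_\infty-\pi'\|\le C\varepsilon$. Also $\nu_\infty(x)\ge\pi_{\min}/(252S)$ on $A$.

For distinct $x,y\in A$,

$$(\ell\chi\rho)(x)P_\infty(x,y)=\frac12\sum_ic_i'(x,y)\min[(r_i\chi)(x),(r_i\chi)(y)]\ge\frac14\Gamma(x,y)\chi(x)\chi(y).$$

By Lemma 4.1, the restriction of $P_\infty$ to $A$ has spectral gap at least $1/(72S)$. It is lazy and reversible, so

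$$\|P_\infty^t(x,\cdot)-\nu_\infty\|\le(252S/\pi_{\min})^{1/2}e^{-t/(72S)},\qquad x\in A.\tag{4.6}$$

From a point of $B$, the limit chain accepts every proposal that lowers $v$ and rejects every proposal that raises it. Since $Q_i'\ge Q_i/3$, equality in (4.4) gives $P_\infty v\le v-1/6$ on $B$. This has two consequences. The restriction of $P_\infty$ to $B$ has spectral radius at most $1-1/(6V)$. Also, the time to reach $A$ from $B$ has mean at most $6V$, so it exceeds $6S$ with probability at most $\varepsilon$.

Together with (4.5) and (4.6), this gives $\|\mu P_\infty^{t_0}-\nu_\infty\|\le C\varepsilon$ for some $t_0\le CS\log(n/(\varepsilon\pi_{\min}))$ that is the same for all problems in $\mathcal N$. Moreover, $P_\infty$ is block triangular on $A\cup B$. Apart from a simple eigenvalue 1, its eigenvalues there have modulus at most $1-1/(72S)$.

The acceptance probabilities do not depend on the problem, and $\ell\in[\frac12,\frac32]$. So the convergence as $\beta\to\infty$ is uniform on $\mathcal N$. Eigenvalues are uniformly continuous on the compact set of stochastic matrices. Hence one large $\beta$ gives (i), (ii) and the case $t=t_0$ of (iii) throughout $\mathcal N$. The distance to an invariant distribution is nonincreasing in $t$, which gives the rest of (iii). □

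PROOF OF PROPOSITION 2.1. Let $\mathcal X$ be the binary tree of depth $d$, let $\mu$ be the point mass at the root, and take $k_0=1$. Give conductance $d^{3l}$ to each edge between depths $l-1$ and $l$. Give each leaf a loop of conductance $d^{3d+3}$. Join the leaves by a 3-regular expander graph whose edges have conductance $d^{3d+2}$. These conductances determine $\lambda$ and $Q_0$. Choose $h$ constant on the leaves and such that each interior vertex has $\pi$-mass $4^{-d}$.

The sampler picks a leaf uniformly with its own seed and descends to it, repeating each call until the required child appears. On every problem in $\mathcal N$, a call succeeds with probability at least $1/7$. So $20d$ calls suffice with probability $1-o(1)$. The sampler then accepts exactly those proposals that are leaves. This chain is lazy and reversible with respect to $\pi'$ conditioned on the leaves. Its spectral gap is at least a constant times $1/d$, and its initial density is at most 3. After $O(d)$ further calls the error is at most $\varepsilon$, provided that $d$ is large.

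Now fix $w$. At each interior vertex, call the child with the larger weight *favored*, breaking ties arbitrarily. Multiply the conductance of the edge to the favored child by $3/2$, and that of the edge to the other child by $1/2$. This defines a problem in $\mathcal N$.

On this problem, a step proposes an upward move with probability at most $2d^{-3}$. Up to time $d^2$ we may therefore suppress upward moves, changing probabilities by $o(1)$. Each downward move then goes to the favored child with conditional probability at least $3/4$. So, with probability $1-o(1)$, the first leaf visited, if there is one, is reached by at least $2d/3$ favored choices. There are at most $2^{0.92d}$ such leaves.

In $t\le d^2/1500$ steps, the expected number of expander moves is at most $d/500$. Their number exceeds $d/50$ with probability at most $1/10$. Thus, for large $d$, the chain at time $t$ lies with probability at least $0.8$ in a fixed set consisting of the interior vertices and at most $2^{0.92d}4^{d/50}=2^{0.96d}$ leaves. Since $\pi'\le3\pi$, this set has $\pi'$-mass $o(1)$. □
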